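\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nn}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{Event-triggered Control of Stochastically Perturbed Linear Interconnected Systems: The Sensor Sensitivity Error Allowed by Threshold Triggers, to Within a Factor $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large an unknown time-varying sensor sensitivity error can be tolerated when measurements must respect a prescribed dwell time. The nominal plant is a controllable and observable linear system with known interconnections of any pattern and size. Each sensor has a gain in $[1-\bar\theta,1+\bar\theta]$, with $\bar\theta<1$, and transmits its reading when the reading lies outside an interval set by the controller. It waits at least $\tau$ after a silent check and at least $T\ge\tau$ after a transmission. For one sensor, let $h>0$ be the sum of the unstable eigenvalues and put $\theta^*=e^{-hT}/(1-e^{-h\tau})$. We prove that, whatever the order of the plant, every $\bar\theta<\theta^*$ can be tolerated and no $\bar\theta\ge e\theta^*$ can. The threshold is exactly $\theta^*$ for one unstable mode, and in general $e$ cannot be replaced by a number below $2$. Every error bound can be tolerated if and only if $e^{-h\tau}+e^{-hT}\ge1$. The factor-$e$ bound and the last criterion extend to any number of sensors, with one inequality per group of sensors. The controller is nonlinear and may update the input faster than the sensors are checked. It is centralized in general and can be decentralized when the nominal plant is a cascade. It gives mean-square exponential stability under non-triangular uncertainties and state-dependent noise of sufficiently small gain, and mean-square boundedness under additive noise of any intensity.
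\end{abstract}

\section{Introduction}
Event-triggered control saves communication by sending a measurement only when a test on that measurement calls for it \cite{tabuada}. A real network also requires a minimum time between packets, and a digital sensor can only run its test on a clock \cite{heemels}. For stochastic plants such waiting times are usually enforced explicitly, since noise can drive a signal across a threshold arbitrarily soon. They are often set by the hardware, so the designer needs to know which values are compatible with stability.

The calibration of the sensor is a second limitation. Chen, Qian, Sun and Liang \cite{chen} stabilized triangular systems from an output $y=\theta(t)x_1$ whose unknown sensitivity stays within an allowable error of one. Later designs cover stochastic plants \cite{lyk} and arbitrarily large errors \cite{koo}, with continuous measurements. Sun, Song and Lv \cite{ssl} brought the two limitations together. For stochastic interconnected systems with uncertain sensors, they proposed a trigger with a clock variable intended to secure a dwell time. In their work the allowable error and the dwell time are by-products of one Lyapunov design. It is left open how the two quantities constrain each other, and what the best controller could achieve.

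Several neighboring limits are known. Let $h$ be the sum of the unstable eigenvalues of a linear plant. With sampling period $\tau$, a quadratically stable linear loop tolerates a relative error of at most $e^{-h\tau}$ in a scalar channel \cite{elia,fuxie}. This says nothing about nonlinear controllers. For a scalar plant with an i.i.d.\ sensor gain, Ding, Peres, Ranade and Zhai \cite{dprz} showed that nonlinear control can beat linear control and that sufficiently fast growth defeats every controller, without matching bounds. Data-rate theorems \cite{tatikonda,nair} are tight. They have multi-sensor versions under assumptions on the modes \cite{matveev,johnston}, and versions in which silence carries information \cite{pearson}. They all place an encoder after a sensor of known gain. For a prescribed stochastic sensor, Li \emph{et al.} \cite{li} recently gave a necessary directed-information rate, and sufficient rates under regularity assumptions on the posterior. None of these results determines what a sensor with an arbitrarily varying gain can deliver under a dwell time.

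We show that such a sensor can always compensate for the expansion rate $r$ that solves
\begin{equation}\label{eq:law}
e^{-r\tau}+\frac{1}{\bar\theta}\,e^{-rT}=1 .
\end{equation}
Here $\bar\theta$ is the error bound, and $\tau$ and $T$ are the waiting times after a silent check and after a transmission. The rates of several sensors add. Conversely, with threshold triggers no controller obtains more than the rate given by (\ref{eq:law}) with $\bar\theta/e$ in place of $\bar\theta$. The gap closes for one unstable mode, and it closes for every plant as $\bar\theta\to1$. This yields a necessary and sufficient condition for tolerating every error bound. For one sensor without triggering ($T=\tau$), the guaranteed error rises from $e^{-h\tau}$ to $1/(e^{h\tau}-1)$, so every $\bar\theta<1$ is tolerated when $h\tau\le\ln2$.

Three difficulties have to be overcome. (i) \emph{No encoder}: the controller can only move the zero of the sensor, through the plant input, and choose a threshold. We show that these two choices attain (\ref{eq:law}) on every convex uncertainty set. (ii) \emph{Volume versus size}: an uncertainty set of small volume can still be long, and different sensors see different modes. We use a Lyapunov function built from the volumes of its sections. (iii) \emph{Arbitrary controllers}: the converse must cover every use of silence and timing. It follows from a dimension-free inequality for log-concave distributions.

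Throughout, the nominal plant is linear and known, and the uncertain couplings have small gain. Only the channels from the sensors to the controller are constrained. The design establishes what is achievable and is not optimized for transients or computation.

\section{Problem Formulation and Preliminaries}
Consider $N$ interconnected subsystems
\begin{align}
dx_i&=\Big(\sum_{j=1}^N A_{ij}x_j+B_iu_i+f_i(x,t)\Big)dt+\phi_i(x,t)\,dw,\nonumber\\
y_i&=\theta_i(t)\bar C_ix_i,\qquad i=1,\dots,N,\label{eq:sub}
\end{align}
where $y_i$ is scalar and $w$ is a standard Wiener process. In stacked form, with $x\in\mathbb R^n$ and a deterministic but unknown $x(0)$,
\begin{equation}\label{eq:sys}
dx=(Ax+Bu+f)\,dt+\phi\,dw,\qquad y_i=\theta_i(t)C_ix .
\end{equation}
The block structure is used only in Section V-C. Elsewhere $B$ and the rows $C_i$ of $C$ are arbitrary. The \emph{nominal plant} is (\ref{eq:sys}) with $f=0$ and $\phi=0$.

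\begin{assumption}\label{as1}
The matrices $A$, $B$, $C$ are known, $(A,B)$ is controllable, and $(C,A)$ is observable.
\end{assumption}

\begin{assumption}\label{as2}
The unknown functions $f$ and $\phi$ are measurable, locally Lipschitz in $x$ uniformly in $t$, and satisfy $\|f(x,t)\|+\|\phi(x,t)\|\le\hbar\|x\|+\sigma$.
\end{assumption}

\begin{assumption}\label{as3}
Each $\theta_i$ is an unknown nonanticipative process with values in $[1-\bar\theta_i,1+\bar\theta_i]$, where $\bar\theta_i\in(0,1)$ is known.
\end{assumption}

Sensor $i$ has two waiting times $0<\tau_i\le T_i$ and a \emph{threshold trigger}. At a \emph{check}, it compares $y_i$ with an interval $J$ supplied by the controller, which may be empty or unbounded. There are two kinds of \emph{outcome}:
\begin{itemize}
\item If $y_i\in J$, the sensor is silent, and its next check comes at least $\tau_i$ later.
\item If $y_i\notin J$, the sensor transmits the real number $y_i$, and its next check comes at least $T_i$ later.
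\end{itemize}
A \emph{policy} chooses the check instants, the intervals and a locally integrable input as deterministic causal functions of the earlier outcomes. It may be nonlinear and have unlimited memory. Ordinary sampling is the case $T_i=\tau_i$, $J=\emptyset$.

The vector $(\bar\theta_1,\dots,\bar\theta_N)$ is called \emph{allowable} if some policy keeps every trajectory of the nominal plant bounded, for all sensitivities satisfying Assumption~\ref{as3}. The objectives are: i) to locate the set of allowable vectors; and ii) to stabilize the stochastic system (\ref{eq:sys}) whenever our sufficient condition holds.

Let $\X^+$ and $\X^-$ be the spectral subspaces of $A$ for $\mathrm{Re}\,\lambda\ge0$ and $\mathrm{Re}\,\lambda<0$. Let $\Nn_i$ be the largest $A$-invariant subspace of $\X^+\cap\ker C_i$. For a set $S$ of sensors, define
\begin{equation}
V_S=\X^+\cap\bigcap_{j\notin S}\Nn_j,\qquad h_S=\tr(A|_{V_S}).
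\end{equation}
Thus $h_S$ is the expansion rate of the modes that no sensor outside $S$ can see. Observability gives $V_\emptyset=\{0\}$. An eigenvalue is called unstable if its real part is positive, and eigenvalues are counted with multiplicity.

For $\theta\in(0,1]$, let $r_i(\theta)>0$ be the unique root of
\begin{equation}\label{eq:rate}
e^{-r\tau_i}+\theta^{-1}e^{-rT_i}=1 .
\end{equation}
It is continuous in $(\theta,\tau_i,T_i)$ and strictly decreasing in $\theta$. The central condition of the paper is
\begin{equation}\label{eq:cond}
h_S<\sum_{i\in S}r_i(\bar\theta_i)\quad\text{for every nonempty } S .
\end{equation}

The next two lemmas describe a single check, so the sensor index is dropped. Put $\kappa=(1+\bar\theta)/(1-\bar\theta)$. For an interval or a point $J$, the true outputs compatible with a reading in $J$ form the interval
\[
\I(J)=\{y/\theta:\ y\in J,\ |\theta-1|\le\bar\theta\}.
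\]
In particular, $\I(y)$ is $[t,\kappa t]$ or $[-\kappa t,-t]$ with $t=|y|/(1+\bar\theta)$. A \emph{marginal} is a nonconstant affine function of a point distributed uniformly in a convex body. By Pr\'ekopa's theorem \cite{prekopa}, the density and the two tail functions of a marginal are log-concave.

\begin{lemma}\label{lem:cut}
Let $0<\beta\le\alpha$ and $\alpha+\beta/\bar\theta=1$. For every marginal $X$ there are an offset $\chi$, with $|\chi|\le\max|X|/\bar\theta$, and a half-line $J$ such that
\begin{align*}
&\Pr\{X-\chi\in\I(J)\}\le\alpha,\\
&\Pr\{X-\chi\in\I(y)\}\le\beta\quad\text{for all } y\notin J .
\end{align*}
If $\alpha=\beta$, then $J$ may be replaced by the empty set.
\end{lemma}

\emph{Proof}. See Appendix I.

For the opposite direction, define
\begin{equation}\label{eq:vartheta}
\vartheta(\bar\theta)=\frac{m}{2-m},\qquad m=\Big(1-\frac1\kappa\Big)\kappa^{-1/(\kappa-1)} .
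\end{equation}

\begin{lemma}\label{lem:adv}
One has $\bar\theta/e<\vartheta(\bar\theta)<1$, and $\vartheta(\bar\theta)\to1$ as $\bar\theta\to1$. Let $0<\beta\le\alpha$ and $\alpha+\beta/\vartheta(\bar\theta)<1$. Then, for every marginal $X$ and every interval $J$, either $\Pr\{X\in\I(J)\}>\alpha$, or $\Pr\{X\in\I(y)\}>\beta$ for some $y\notin J$. If $X$ is uniform on an interval, this alternative already holds when $\alpha+\beta/\bar\theta<1$.
\end{lemma}

\emph{Proof}. See Appendix II.

\begin{remark}
Equation (\ref{eq:rate}) has the form of Shannon's capacity equation for symbols of unequal duration \cite{shannon}. Silence acts as one symbol of duration $\tau_i$, and a transmitted real number acts as $1/\bar\theta_i$ symbols of duration $T_i$. Inequalities indexed by groups of sensors, as in (\ref{eq:cond}), are familiar from coded channels \cite{matveev}.
\end{remark}

\begin{remark}
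Assumption~\ref{as2} imposes no triangular structure, but $\hbar$ will have to be small. Some such restriction is unavoidable. For the double integrator, $f=(x_1-x_2,0)^T$ has gain $\sqrt2$ and gives $\dot x_1=x_1$ for every input. This example also satisfies the assumptions of \cite{ssl}, so the theorems there need a restriction on the coupling gains as well. No result of \cite{ssl} is used below.
\end{remark}

\section{State Observer Design}
Assume (\ref{eq:cond}). Choose $\Delta>0$ and $\mu>0$ so small that the following hold.
\begin{itemize}
\item[a)] $\Delta\,\mathrm{Im}(\lambda-\lambda')\notin2\pi\mathbb Q\setminus\{0\}$ for all eigenvalues $\lambda,\lambda'$ of $A$. This excludes only countably many $\Delta$.
\item[b)] The eigenvalues of $A|_{\X^-}$ have real part below $-\mu$.
\item[c)] After $\tau_i$ and $T_i$ are rounded up to multiples of $N\Delta$, the resulting rates $r_i=r_i(\bar\theta_i)$ satisfy
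\begin{equation}\label{eq:slack}
h_S+(n+1)\mu\le\sum_{i\in S}r_i\quad\text{for every nonempty } S .
\end{equation}
\end{itemize}
The rounded waiting times are used throughout the design. Put $\alpha_i=e^{-r_i\tau_i}$ and $\beta_i=e^{-r_iT_i}$, so that $\alpha_i+\beta_i/\bar\theta_i=1$.

By a), the map $\lambda\mapsto e^{q\Delta\lambda}$ is injective on the spectrum of $A$ for each integer $q\ge1$. Hence $A$ is a polynomial in $e^{q\Delta A}$, and these two matrices have the same invariant subspaces.

The observer works in $\X^+$, assumed nonzero in this section, with the expanding matrix
\[
F=e^{(A+\mu I)\Delta}|_{\X^+}.
\]
A sensor that vanishes on $\X^+$ is not used by the observer. Omitting it changes none of the spaces $V_S$ for sets of remaining sensors. In this section and in Appendices III and IV, only the remaining sensors are considered.

The task is to track $z_k=F^kz_0$, where $\|z_0\|\le1$. Sensor $i$ is first checked at step $k=i$. It is checked again $\tau_i/\Delta$ steps after a silence and $T_i/\Delta$ steps after a transmission. Its checks therefore occur at steps congruent to $i$ modulo $N$, so at most one sensor is checked per step. The reading at step $k$ is
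\begin{equation}\label{eq:reading}
\tilde y_k=\theta\,(C_iz_k+\nu_k-\chi_k),\quad|\theta-1|\le\bar\theta_i,\quad|\nu_k|\le1,
\end{equation}
where the observer chooses the offset $\chi_k$.

The observer state is a convex set $P_k\subset\X^+$, and $P_0$ is the ball of radius $2$ about the origin. Let $\Pi_i$ be the orthogonal projection of $\X^+$ onto the orthogonal complement of $\Nn_i$, and put
\[
D_i(k)=\diam(\Pi_iP_k).
\]
If no sensor is checked at step $k$, set $P_k^+=P_k$. If sensor $i$ is checked, apply Lemma~\ref{lem:cut} with $(\alpha_i,\beta_i,\bar\theta_i)$ to $X=C_iZ$, where $Z$ is uniform in $P_k$. This gives $\chi_k$ and the trigger interval $J_k$. Set $I_k=\chi_k+\I(J_k)$ after a silence and $I_k=\chi_k+\I(\tilde y_k)$ after a transmission. With $\omega_k$ the length of $C_iP_k$, define
\begin{equation}\label{eq:obs}
P_k^+=\big\{z\in P_k:\dist(C_iz,I_k)\le2+\sqrt{D_i(k)}+\eta\omega_k\big\},
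\end{equation}
where $\eta\in(0,1)$ is a design parameter. In all cases, $P_{k+1}=FP_k^+$.

Two lemmas describe this observer. The first says that a positive fraction of the steps reveals everything a sensor can see. The second is the main estimate of the paper.

\begin{lemma}\label{lem:span}
For each $\delta>0$ there is $W_0$ with the following property. If $W\ge W_0$ and $\mathcal Z$ contains at least $\delta W$ out of $W$ consecutive integers, then $\bigcap_{s\in\mathcal Z}\ker(C_iF^s)=\Nn_i$ for every $i$.
\end{lemma}

\emph{Proof}. See Appendix III.

\begin{lemma}\label{lem:obs}
There are $\eta\in(0,1)$ and $\bar D<\infty$ such that, for all $\|z_0\|\le1$ and all readings of the form (\ref{eq:reading}), each $P_k$ contains $z_k$ in its interior and $\diam P_k\le\bar D$.
\end{lemma}

\emph{Proof}. See Appendix IV.

\begin{remark}
Set-valued observers go back to Schweppe \cite{schweppe}, and querying a quantile of the current uncertainty goes back to Horstein \cite{horstein}. Thickening a convex set so that its volume controls its width is used in contextual search \cite{lps}. The margin in (\ref{eq:obs}) is adapted to several sensors. Its constant term keeps a ball around the true state, and $\eta\omega_k$ limits the shrinkage in one step. The term $\sqrt{D_i}$ ensures that a sensor facing large uncertainty does not spend its information on modes that the other sensors have already resolved.
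\end{remark}

\section{Event-triggered Output-feedback Control}
The controller repeats the same procedure on consecutive epochs of length $H$, rescaling the observer in the spirit of \cite{brockett}. Measure time from the start of an epoch and write
\begin{equation}\label{eq:split}
x(t)=e^{At}x(0)+\xi(t)+d(t),
\end{equation}
where $\dot\xi=A\xi+Bu$, $\xi(0)=0$, and
\[
d(t)=\int_0^te^{A(t-s)}(f\,ds+\phi\,dw).
\]
The controller knows $\xi$. Zero-order-hold sampling with period $\Delta'$ preserves controllability unless two eigenvalues differ by a nonzero integer multiple of $2\pi\sqrt{-1}/\Delta'$ \cite{kalman}. By a), this applies to $\Delta'=\Delta/n$. Hence $\xi$ can be steered between any two points in time $\Delta$, by an input with $n$ constant pieces that depends linearly on the two points.

Put $\bar T=\max_iT_i$ and $t_k=n\bar T+k\Delta$. Let $\bar k$ be the largest integer with $t_{\bar k}\le H-\bar T$. An epoch has three stages.

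\emph{Stage 1 (scale).} On $[0,t_0]$ apply $u=0$. Check each sensor $i$ at $0,T_i,\dots,(n-1)T_i$ with $J=\emptyset$. Let $Y$ be the sum of the absolute values of all these readings, and set
\[
\varrho_k=\Gamma Ye^{-\mu k\Delta},
\]
where $\Gamma$ is a constant gain.

\emph{Stage 2 (observation).} Run the observer for $k<\bar k$. If sensor $i$ is due at step $k\ge1$, use $[t_{k-1},t_k]$ to steer $\xi$ to
\begin{equation}\label{eq:dither}
\xi(t_k)=-\varrho_k\chi_kC_i^T/\|C_i\|^2 .
\end{equation}
Check the sensor at $t_k$ with the interval $\varrho_kJ_k$. If it transmits, give the observer $\tilde y_k=y_i(t_k)/\varrho_k$. If no sensor is due, steer to $\xi(t_k)=0$. This is causal, because $P_k$ is known at time $t_{k-1}$.

\emph{Stage 3 (cancellation).} Let $\hat z$ be the centroid of $P_{\bar k}$. On $[t_{\bar k-1},t_{\bar k}]$ steer to $\xi(t_{\bar k})=-\varrho_{\bar k}\hat z$, and then apply $u=0$ until time $H$.

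If $Y=0$, or if some $P_k$ has empty interior, the controller applies $u=0$ and makes no more checks in that epoch.

\begin{theorem}\label{thm1}
Consider (\ref{eq:sys}) under Assumptions~\ref{as1}--\ref{as3}, and suppose that (\ref{eq:cond}) holds. There are $\Gamma$, $H$, $\hbar^*>0$ and $c$ such that, for all $\hbar\le\hbar^*$ and $\sigma\ge0$, the above policy has the following properties:
\begin{itemize}
\item[i)] For $j=0,1,2,\dots$,
\[
E\sup_{jH\le t\le(j+1)H}\|x(t)\|^2\le c\big(2^{-j}\|x(0)\|^2+\sigma^2\big).
\]
\item[ii)] If $\sigma=0$, the origin is globally stable in probability and $x(t)\to0$ almost surely.
\item[iii)] All waiting times are respected, and the input is piecewise constant with holding times of at least $\Delta/n$.
\end{itemize}
\end{theorem}

\emph{Proof}. We first fix the gains by a pathwise estimate, and then take expectations.

Part I. Determination of $\Gamma$ and $H$. Put $\bar d=\sup_{[0,H]}\|d(t)\|$. We claim that, for a suitable $\Gamma$ and each sufficiently large $H$, there is $c$ such that
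\begin{align}
\sup_{[0,H]}\|x(t)\|&\le c\,(\|x(0)\|+\bar d),\label{eq:over}\\
\|x(H)\|&\le\tfrac12\|x(0)\|+c\,\bar d,\label{eq:contr}
\end{align}
for every continuous path $d$. If $\X^+=\{0\}$, we simply take $u=0$ and the claim is clear. So let $\X^+\ne\{0\}$.

By a) and the Cayley--Hamilton theorem, the common kernel of $C_ie^{AjT_i}$, $0\le j<n$, is the unobservable subspace of $(C_i,A)$. Assumptions~\ref{as1} and \ref{as3} therefore give $c_0$, independent of $\Gamma$ and $H$, with
\begin{equation}\label{eq:Y}
\|x(0)\|\le c_0(Y+\bar d),\qquad Y\le c_0(\|x(0)\|+\bar d).
\end{equation}
Since $P_k\subset F^kP_0$, the offsets $\chi_k$ and the point $\hat z$ are bounded for fixed $H$. Thus $\|\xi(t)\|\le cY$ throughout the epoch, and (\ref{eq:over}) follows.

Put $\epsilon=e^{-\mu\bar k\Delta}$, and take $H$ so large that $c_0\epsilon\le1/2$. Suppose first that $\bar d<\epsilon\|x(0)\|$. Then (\ref{eq:Y}) gives
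\[
\|x(0)\|\le2c_0Y,\qquad Y\le2c_0\|x(0)\| .
\]
Split $x(0)=x^++x^-$ along $\X^+\oplus\X^-$, and define
\[
z_k=\frac{e^{At_k}x^+}{\varrho_k},\qquad
\nu_k=\frac{C_i\big(e^{At_k}x^-+d(t_k)\big)}{\varrho_k}.
\]
Then $z_k=F^kz_0$. By (\ref{eq:split}) and (\ref{eq:dither}), the scaled readings have the form (\ref{eq:reading}). For $k\le\bar k$ we have $\|d(t_k)\|\le e^{-\mu k\Delta}\|x(0)\|$. Together with b), this gives $\|z_0\|\le c_1/\Gamma$ and $|\nu_k|\le c_1/\Gamma$, where $c_1$ is independent of $\Gamma$ and $H$. Choose $\Gamma=c_1$.

By Lemma~\ref{lem:obs}, the epoch is not interrupted and $\|z_{\bar k}-\hat z\|\le\bar D$. Now
\[
x(H)=\varrho_{\bar k}e^{A(H-t_{\bar k})}(z_{\bar k}-\hat z)+e^{AH}x^-+d(H),
\]
and $H-t_{\bar k}<\bar T+\Delta$. Hence $\|x(H)\|\le c_2\epsilon\|x(0)\|$, with $c_2$ independent of $H$. Take $H$ so large that also $c_2\epsilon\le1/2$. This proves (\ref{eq:contr}) in the first case. In the remaining case $\|x(0)\|\le\bar d/\epsilon$, and (\ref{eq:contr}) follows from (\ref{eq:over}).

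Part II. Stability analysis. Each constant piece of the input is a Borel function of earlier outcomes and is bounded by a multiple of $Y$. By Assumption~\ref{as2}, the solution thus exists, is unique, and has a square-integrable supremum on each epoch. Factor $e^{At}$ out of $d(t)$. Doob's inequality, the It\^o isometry and (\ref{eq:over}) then give
\begin{align*}
E\bar d^2&\le c\Big(\hbar^2E\sup_{[0,H]}\|x\|^2+\sigma^2\Big)\\
&\le c\big(\hbar^2E\|x(0)\|^2+\hbar^2E\bar d^2+\sigma^2\big),
\end{align*}
where $c$ may change from line to line. For small $\hbar$, the middle term can be absorbed on the left. By (\ref{eq:contr}) and Young's inequality, for $\hbar$ below some $\hbar^*>0$,
\[
E\|x(H)\|^2\le\tfrac13E\|x(0)\|^2+cE\bar d^2\le\tfrac12E\|x(0)\|^2+c\sigma^2 .
\]
Iterating over the epochs and using (\ref{eq:over}) proves i).

If $\sigma=0$, summing i) over $j$ shows that the sum of the squared suprema has expectation at most $2c\|x(0)\|^2$. The sum is therefore almost surely finite, so $x(t)\to0$. Markov's inequality gives $\Pr\{\sup_t\|x(t)\|\ge R\}\le2c\|x(0)\|^2/R^2$. This proves ii).

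Stages 1 and 2 respect the waiting times by construction, and each is followed by a period of at least $\bar T$ without checks. The input is zero on intervals of length at least $\bar T$ and otherwise consists of pieces of length $\Delta/n$. This proves iii). $\hfill\blacksquare$

\section{Limits on the Allowable Sensitivity Error}
This section shows that no policy can do much better than Theorem~\ref{thm1}, and then treats decentralized control.

\subsection{A Bound Valid for Every Policy}
The proof combines the volume argument of data-rate theory \cite{tatikonda} with Lemma~\ref{lem:adv}.

\begin{theorem}\label{thm2}
Suppose that some nonempty set $S$ satisfies one of the following:
\begin{itemize}
\item[i)] $h_S>\sum_{i\in S}r_i(\vartheta(\bar\theta_i))$;
\item[ii)] $A|_{V_S}$ has exactly one unstable eigenvalue, and $h_S>\sum_{i\in S}r_i(\bar\theta_i)$.
\end{itemize}
Then, for every policy, there are an arbitrarily small initial state and deterministic sensitivities satisfying Assumption~\ref{as3} for which the nominal trajectory is unbounded.
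\end{theorem}

\emph{Proof}. Let $V\subset V_S$ be the spectral subspace of the unstable eigenvalues, so that $\tr(A|_V)=h_S$. For $i\in S$, choose $R_i$ strictly above the rate appearing in i) or ii), with $\sum_{i\in S}R_i<h_S$. The pair $(e^{-R_i\tau_i},e^{-R_iT_i})$ then satisfies the relevant hypothesis of Lemma~\ref{lem:adv}. In case ii), $V$ is a line and all marginals below are uniform.

We construct a sequence of outcomes and a shrinking convex body $K\subset V$ of initial states, each of which can produce all the outcomes so far. Start from any small ball in $V$. The outcomes determine the input, so
\[
x(t)=e^{At}x(0)+\xi(t)
\]
with the same $\xi$ for all $x(0)\in K$.

At a check of sensor $i$, regard $X=C_ix(t)$ as a function of a uniform point of $K$. If $X$ is constant, take $\theta_i=1$ and keep $K$. This is always the case for $i\notin S$. Otherwise $X$ is a marginal, and we select the outcome provided by Lemma~\ref{lem:adv}. The compatible initial states are those for which $X$ lies in a certain interval. As the inequalities in the lemma are strict, we may pass to a closed subinterval. The new $K$ is then a convex body. It retains at least the fraction $e^{-R_i\tau_i}$ of the volume after a silence, and $e^{-R_iT_i}$ after a transmission.

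The waiting times started by sensor $i$ in a time interval of length $t$ add up to at most $t+T_i$. Hence, at time $t$,
\[
\vol(e^{At}K)\ge c\exp\Big(\big(h_S-\sum_{i\in S}R_i\big)t\Big)
\]
with $c>0$, where volume is taken in $V$. The right side tends to infinity. So at some time $s_1\ge1$, a point of $K$ gives $\|x(s_1)\|>1$. Replace $K$ by a convex sub-body on which this inequality holds, and continue the construction. The same estimate, with a new $c$, gives $s_2\ge s_1+1$ and a sub-body on which $\|x(s_2)\|>2$, and so on.

These bodies are compact and nested, so they have a common point $x(0)$. For this point, each selected outcome is produced by some admissible value of the sensitivity. The checks of each sensor are isolated, so these values extend to functions $\theta_i(t)$. The resulting trajectory satisfies $\|x(s_j)\|>j$ for all $j$. $\hfill\blacksquare$

\subsection{The Set of Allowable Errors}
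Let $\Theta$ be the set of vectors in $(0,1)^N$ that satisfy (\ref{eq:cond}). The main result can now be stated.

\begin{theorem}\label{thm3}
Under Assumption~\ref{as1}, with threshold triggers and waiting times $0<\tau_i\le T_i$, the following hold:
\begin{itemize}
\item[i)] Every vector in $\Theta$ is allowable, and every allowable vector lies in $e\Theta$.
\item[ii)] If $A$ has exactly one unstable eigenvalue, every allowable vector satisfies (\ref{eq:cond}) with $\le$ in place of $<$.
\item[iii)] All vectors in $(0,1)^N$ are allowable if and only if
\begin{equation}\label{eq:all}
h_S\le\sum_{i\in S}r_i(1)\quad\text{for every nonempty } S .
\end{equation}
\end{itemize}
For $N=1$ and $h=\tr(A|_{\X^+})>0$, conditions (\ref{eq:cond}) and (\ref{eq:all}) read, respectively,
\[
\bar\theta<\theta^*:=\frac{e^{-hT}}{1-e^{-h\tau}}\qquad\text{and}\qquad e^{-h\tau}+e^{-hT}\ge1 .
\]
\end{theorem}

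\emph{Proof}. Vectors in $\Theta$ are allowable by Theorem~\ref{thm1}. For an allowable vector, Theorem~\ref{thm2} and Lemma~\ref{lem:adv} give
\begin{equation}\label{eq:chain}
h_S\le\sum_{i\in S}r_i(\vartheta(\bar\theta_i))<\sum_{i\in S}r_i(\bar\theta_i/e)
\end{equation}
for every nonempty $S$. This proves i). In the situation of ii), each $V_S$ with $h_S>0$ carries exactly one unstable eigenvalue, so Theorem~\ref{thm2} ii) applies.

If (\ref{eq:all}) holds, then $\Theta=(0,1)^N$, because each $r_i$ is strictly decreasing. If all vectors are allowable, let every $\bar\theta_i\to1$ in the first inequality of (\ref{eq:chain}). Since $\vartheta(\bar\theta_i)\to1$, we obtain (\ref{eq:all}). The formulas for $N=1$ follow because the left side of (\ref{eq:rate}) decreases in $r$. $\hfill\blacksquare$

\begin{remark}
For $N=1$ and $T=\tau$, condition (\ref{eq:cond}) is $e^{h\tau}<1+1/\bar\theta$. For a scalar plant this special case follows from an elementary interval argument. It is already out of reach of linear control. Indeed, if the gain is i.i.d.\ with mean $1$, variance $s^2$ and a bounded density, then linear strategies with memory keep the second moment of the sampled scalar plant bounded only if $e^{h\tau}\le\sqrt{1+s^{-2}}$ \cite[Thm.~3.2]{dprz}. Under Assumption~\ref{as3}, $s$ can be arbitrarily close to $\bar\theta$.
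\end{remark}

\begin{remark}
When $T_i=\tau_i$, a policy may receive every reading, so Theorem~\ref{thm2} also covers any processing of the readings at the sensor. When $T_i>\tau_i$, it does not cover triggers that remember untransmitted readings, such as the continuously monitored dynamic trigger of \cite{ssl}. On the other hand, $r_i(1)\to\infty$ as $\tau_i\to0$ with $T_i$ fixed. So threshold triggers already suffice for any dwell times and any $\bar\theta_i<1$, provided that the checks are frequent enough. Condition (\ref{eq:all}) says exactly how frequent they must be to cover every error bound.
\end{remark}

\subsection{Decentralized Control}
A policy for (\ref{eq:sub}) is \emph{decentralized} if $u_i$ and the checks and intervals of sensor $i$ depend only on the outcomes of sensor $i$. Let $h_i$ be the sum of the unstable eigenvalues of $A_{ii}$. Put $\theta_i^*=e^{-h_iT_i}/(1-e^{-h_i\tau_i})$, with $\theta_i^*=\infty$ if $h_i=0$.

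\begin{theorem}\label{thm4}
Consider (\ref{eq:sub}) under Assumptions~\ref{as2} and \ref{as3}. Suppose that $A_{ij}=0$ for $j>i$, and that each $(A_{ii},B_i,\bar C_i)$ is known, controllable and observable.
\begin{itemize}
\item[i)] If $\bar\theta_i<\theta_i^*$ for all $i$, then a decentralized policy achieves conclusions i) and ii) of Theorem~\ref{thm1} for all sufficiently small $\hbar$.
\item[ii)] Suppose that, for some $i$, either $\bar\theta_i\ge e\theta_i^*$, or $\bar\theta_i>\theta_i^*$ and $A_{ii}$ has exactly one unstable eigenvalue. Then no decentralized policy keeps all nominal trajectories bounded.
\end{itemize}
\end{theorem}

\emph{Proof}. i) Give each subsystem the single-sensor controller of Section IV, with a common sufficiently large $H$. Let $\bar d$ be the largest supremum of the local disturbances generated by $f_i$ and $\phi_i$. The bounds (\ref{eq:over}) and (\ref{eq:contr}) hold for every continuous disturbance path. We may therefore also include the response to $\sum_{j<i}A_{ij}x_j$ in the disturbance of subsystem $i$. Induction on $i$ gives
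\begin{align*}
\sup_{[0,H]}\|x_i\|&\le c\sum_{j\le i}\|x_j(0)\|+c\,\bar d,\\
\|x_i(H)\|&\le\tfrac12\|x_i(0)\|+c\sum_{j<i}\|x_j(0)\|+c\,\bar d .
\end{align*}
In the norm $\sum_i\zeta^i\|x_i\|$ with small $\zeta>0$, these imply (\ref{eq:over}), and (\ref{eq:contr}) with $0.55$ in place of $1/2$. Since $0.55^2<1/3$, Part II of the proof of Theorem~\ref{thm1} applies in this norm.

ii) Fix the initial states and sensitivities of the subsystems $j\ne i$. Under a decentralized policy, the nominal trajectories $x_j$, $j<i$, are then fixed functions of time. Their effect on subsystem $i$ can be included in $\xi$. The proof of Theorem~\ref{thm2} now applies to subsystem $i$ alone. $\hfill\blacksquare$

\section{Examples}
\emph{Example 1 (the value of faster checks).} Take one sensor and a plant whose only unstable eigenvalue is $1$, with dwell time $T=2$. By Theorem~\ref{thm3}, the supremum of the allowable errors is $\min\{1,\theta^*\}$. It is about $0.157$ for ordinary sampling ($\tau=2$) and about $0.344$ for $\tau=0.5$. Every $\bar\theta<1$ is allowable exactly when $\tau\le-\ln(1-e^{-2})\approx0.145$. The minimum spacing of the packets is the same in all three cases.

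\emph{Example 2 (the factor cannot be below $2$).} Let $N=1$ and $\tau=T=1$. Fix $\lambda\in(1/2,1)$, take $\bar\theta$ so small that $\varepsilon=\kappa-1<1/4$, and put $g=2\lambda/\varepsilon$. The polynomial $\zeta^2-g\zeta+2\lambda g$ has distinct real roots $\zeta_1,\zeta_2>1$. Let
\[
A=\mathrm{diag}(\ln\zeta_1,\ln\zeta_2),\qquad B^T=C=(1,1).
\]
Then $e^h=2\lambda g$, and the free outputs $q_k=Ce^{Ak}x(0)$ satisfy
\[
q_{k+1}=gq_k-2\lambda gq_{k-1}.
\]

Suppose that $q_k$ and $q_{k-1}$ are known to lie in intervals of lengths $a$ and $b$. The first two readings provide such intervals. Then $q_{k+1}$ lies in an interval of half-length $M=g(a+2\lambda b)/2$. Steer $\xi(k+1)$ to minus the free state predicted from the two midpoints, so that this interval is centered at the zero of the sensor.

The next reading confines the centered value of $q_{k+1}$ to $\pm[t,\kappa t]$ for some $t\in[0,M]$, an interval of length $a'=\varepsilon t$. By the recursion, it also confines $q_k$ to an interval of length $b'\le(M-t)/g$. Hence
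\[
a'+2\lambda b'\le\varepsilon t+\varepsilon(M-t)=\lambda(a+2\lambda b).
\]
The prediction errors decay geometrically, and with minimum-energy steering so does the nominal state. Thus $\bar\theta$ is allowable, while
\[
\bar\theta/\theta^*=\bar\theta(e^h-1)=2\lambda^2(1-\bar\theta)-\bar\theta .
\]
This ratio tends to $2$ as $\lambda\to1$ and $\bar\theta\to0$. So the factor $e$ in Theorem~\ref{thm3} cannot be replaced by a number below $2$. A scalar plant with the same $h$ has threshold exactly $\theta^*$. Consequently, no formula in $h$, $\tau$ and $T$ alone gives the exact threshold for all plants.

\section{Conclusion}
For linear nominal plants with threshold triggers, equation (\ref{eq:law}) links the sensitivity error, the checking period, the dwell time and the instability that a sensor can compensate for. It determines the allowable errors within a factor $e$, for any order and any number of sensors. It is exact, up to the boundary, for one unstable mode, and it gives an exact test for tolerating every error bound. The stabilizing policy withstands small non-triangular and stochastic perturbations. The best universal factor, which lies in $[2,e]$, remains to be found. So do the limits for triggers with memory and for decentralized control beyond cascades.

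\section*{Appendix I}
\emph{Proof of Lemma~\ref{lem:cut}}. Let $\psi$ be the density of $X$, and let $Q$ be its quantile function, which is continuous and strictly increasing on $[0,1]$. On $(0,1)$ we have $Q'=1/(\psi\circ Q)$. The function $\psi\circ Q$ is locally Lipschitz, and its derivative $(\ln\psi)'\circ Q$ is nonincreasing. So $\psi\circ Q$ is positive and concave, as observed in \cite{bobkov}, and $Q'$ is convex.

For $0\le p\le1-\beta$ and $\alpha\le q\le1$, put
\begin{align*}
\underline\chi(p)&=Q(p)-\frac{Q(p+\beta)-Q(p)}{\kappa-1},\\
\overline\chi(q)&=Q(q)+\frac{Q(q)-Q(q-\beta)}{\kappa-1}.
\end{align*}
We claim that $\underline\chi(p)\le\overline\chi(q)$. This is clear for $p\le q$. Let $p>q$, and let $o$ be their midpoint. By convexity, $Q'(o+t)+Q'(o-t)$ is nondecreasing in $t\ge0$. So the mean of $Q'$ over $[q,p]$ is at most its mean over $[q-\beta,q]\cup[p,p+\beta]$. That is,
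\[
\frac{Q(p)-Q(q)}{p-q}\le\frac{Q(p+\beta)-Q(p)+Q(q)-Q(q-\beta)}{2\beta}.
\]
The claim follows, because
\[
p-q\le1-\alpha-\beta=\beta\Big(\frac1{\bar\theta}-1\Big)=\frac{2\beta}{\kappa-1}.
\]

Take $\chi=\max_p\underline\chi(p)$. Then $\chi\le\overline\chi(q)$ for all $q$, and $|\chi|\le\frac{\kappa+1}{\kappa-1}\max|X|=\max|X|/\bar\theta$. The right endpoint of $\I(y)$ is an increasing bijective function of $y\in\mathbb R$. Choose $y^0$ for which this endpoint is $Q(\alpha)-\chi$, and set $J=(-\infty,y^0]$. Then $\chi+\I(J)=(-\infty,Q(\alpha)]$ has probability $\alpha$.

Suppose that $y>y^0$ and that $\chi+\I(y)$ has probability above $\beta$. Then $y\ne0$.

If $y>0$, this interval is $[\chi+t,\chi+\kappa t]$. With $p=\Pr\{X<\chi+t\}<1-\beta$, we have $Q(p)\ge\chi+t$ and $Q(p+\beta)<\chi+\kappa t$. Hence $\underline\chi(p)>\chi$, a contradiction.

If $y<0$, the interval is $[\chi-\kappa t,\chi-t]$, with $\chi-t>Q(\alpha)$. With $q=\Pr\{X\le\chi-t\}\ge\alpha$, we have $Q(q)\le\chi-t$ and $Q(q-\beta)>\chi-\kappa t$. Hence $\overline\chi(q)<\chi$, again a contradiction.

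Finally, $y\in J$ implies $\I(y)\subset\I(J)$. So if $\alpha=\beta$, the bound $\beta$ holds for every $y$. $\hfill\blacksquare$

\section*{Appendix II}
\emph{Proof of Lemma~\ref{lem:adv}}. Direct computation from (\ref{eq:vartheta}) and Jensen's inequality give
\[
\ln\frac{2\bar\theta}{m}=1+\frac1{2\bar\theta}\int_{1-\bar\theta}^{1+\bar\theta}\ln s\,ds\le1 .
\]
Thus $1/\vartheta=2/m-1<e/\bar\theta$. Also $m<1$, and $m\to1$ as $\bar\theta\to1$. This proves the assertions on $\vartheta$.

Suppose that both alternatives fail. Put
\[
p_\pm=\Pr\{\pm X>0\},\qquad s_\pm=\Pr\{\pm X>0,\ X\in\I(J)\},
\]
so that $s_++s_-\le\alpha$. Define a convex function $\varphi$ on $[0,1]$ and a point $g^*$ as follows:
\begin{itemize}
\item in general, $\varphi(g)=g^\kappa$ and $g^*=\kappa^{-1/(\kappa-1)}$;
\item for uniform $X$, $\varphi(g)=\max\{0,1-\kappa(1-g)\}$ and $g^*=1-1/\kappa$.
\end{itemize}
In both cases $\varphi(0)=0$ and $\varphi(1)=1$. Let $m=g^*-\varphi(g^*)$. In the first case this is the $m$ of (\ref{eq:vartheta}), and in the second case $2/m-1=1/\bar\theta$. We show that
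\begin{equation}\label{eq:side}
p_\pm\le\max\{s_\pm,\beta\}+\beta(1/m-1).
\end{equation}
Adding these two inequalities and using $\beta\le\alpha$ gives $1\le\alpha+\beta(2/m-1)$, which contradicts the hypothesis.

By symmetry it suffices to treat $p_+$. We may assume $p_+>\beta/m$, since otherwise (\ref{eq:side}) is immediate. For $t\ge0$, let $G(t)=\Pr\{X>t\}/p_+$. This function is log-concave with $G(0)=1$. For uniform $X$, it is concave where it is positive. In either case,
\[
G(\kappa t)\le\varphi(G(t)).
\]
Put $M(t)=G(t)-G(\kappa t)$, and call $t$ \emph{heavy} if $p_+M(t)>\beta$. The point $t^*$ with $G(t^*)=g^*$ is heavy, because $M(t^*)\ge m$. Let $t_1$ and $t_2$ be the infimum and supremum of the heavy points. The function $M$ is continuous and vanishes at $0$ and for large $t$. Therefore $0<t_1<t^*<t_2<\infty$ and $p_+M(t_1)=p_+M(t_2)=\beta$.

For a heavy $t$, the reading $(1+\bar\theta)t$ must belong to $J$. Since $J$ is an interval, $\I(J)\supset(t_1,\kappa t_2)$. Thus
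\begin{equation}\label{eq:ends}
p_+-s_+\le p_+\big(1-G(t_1)+G(\kappa t_2)\big).
\end{equation}
The function $g-\varphi(g)$ is concave, equals $m$ at $g^*$, and vanishes at $1$. As $G(t_1)\ge g^*$, we obtain
\[
M(t_1)\ge m\,\frac{1-G(t_1)}{1-g^*}.
\]
As $G(t_2)\le g^*$, convexity of $\varphi$ gives
\[
G(\kappa t_2)\le\frac{\varphi(g^*)}{g^*}\big(G(\kappa t_2)+M(t_2)\big),
\]
that is, $G(\kappa t_2)\le\varphi(g^*)M(t_2)/m$. Substitution in (\ref{eq:ends}) yields
\[
p_+-s_+\le\beta\,\frac{1-g^*+\varphi(g^*)}{m}=\beta(1/m-1).
\]
This proves (\ref{eq:side}). $\hfill\blacksquare$

\section*{Appendix III}
\emph{Proof of Lemma~\ref{lem:span}}. We use the counting step of Szemer\'edi's cube lemma \cite{szemeredi}. Let $\mathcal E(\mathcal Z)$ be the span of the functionals $C_iF^s$, $s\in\mathcal Z$, and let $\mathcal E=\mathcal E(\mathbb Z)$. By a), the common kernel of $\mathcal E$ is $\Nn_i$.

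We prove by induction on $j$ that, for each $\delta$ and all large $W$, either $\mathcal E(\mathcal Z)=\mathcal E$ or $\dim\mathcal E(\mathcal Z)\ge j$. The case $j=1$ holds because $C_i\ne0$ on $\X^+$, and the case $j=n+1$ is the lemma.

We may assume that $\mathcal Z$ lies within the $W$ consecutive integers. If $|\mathcal Z|\ge2$, some $q\in\{1,\dots,W-1\}$ occurs as a difference of elements of $\mathcal Z$ at least $|\mathcal Z|(|\mathcal Z|-1)/(2W)\ge\delta^2W/4$ times. The induction hypothesis thus applies to $\mathcal Z'=\{s\in\mathcal Z:s+q\in\mathcal Z\}$. Moreover,
\[
\mathcal E(\mathcal Z)\supset\mathcal E(\mathcal Z')+\mathcal E(\mathcal Z')F^q .
\]
If the right side equals $\mathcal E(\mathcal Z')$, this space is invariant under $F^q$, hence under $F^{\pm1}$ by a). It contains some $C_iF^s$, so it equals $\mathcal E$. Otherwise $\dim\mathcal E(\mathcal Z)>\dim\mathcal E(\mathcal Z')\ge j$. $\hfill\blacksquare$

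\section*{Appendix IV}
\emph{Proof of Lemma~\ref{lem:obs}}. Put $\beta=\min_i\beta_i$. Choose $\delta$, then $\eta$, then an integer $W$, such that
\begin{gather}
\delta\big(1+N\ln(1/\beta)\big)\le\mu\Delta/2,\label{eq:delta}\\
\Big(\frac{1+\eta}{1-\eta}\Big)^n\Big(1+\frac{4n\eta}{\beta}\Big)\le e^\delta,\label{eq:eta}\\
W\ge W_0(\delta),\qquad\sum_ir_iT_i\le W\mu\Delta/2 .\label{eq:W}
\end{gather}
Below, $c$ denotes positive constants that may depend on the plant and on these choices. They do not depend on $k$, $z_0$, the readings, or the number $L$ introduced in Step 1. Balls are centered at the origin. Volume in a subspace is taken in the dimension of that subspace, and a point has zero-dimensional volume $1$.

\emph{Step 1: Basic geometry.} Put $K_k=P_k-z_k$ and $K_k^+=P_k^+-z_k$. The set $K_0$ contains the unit ball. At a check of sensor $i$ at step $s$, we have $C_iz_s+\nu_s\in I_s$. The constraint added in (\ref{eq:obs}) is therefore, in the centered coordinates, a convex condition on $C_iz$ that holds whenever
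\[
|C_iz|\le m_s:=1+\sqrt{D_i(s)}+\eta\omega_s .
\]
Choose $a>0$ with $\|F^{-j}\|\le ce^{-aj}$ for $j\ge0$. Then $K_k$ is the intersection of the following convex sets:
\begin{itemize}
\item the set $F^kK_0$, which contains the ball of radius $c^{-1}e^{ak}$;
\item for each check at a step $s<k$, a set defined by a condition on $C_iF^{s-k}z$, which contains the ball of radius $c^{-1}e^{a(k-s)}m_s$.
\end{itemize}
In particular, every $K_k$ contains a ball of a fixed radius $\rho>0$. So the observer is well defined, and $z_k$ is interior to $P_k$.

Define the \emph{levels} $l_i(k)=\ln(D_i(k)/\rho)\ge0$. Since $0\in K_k$ and $m_k\ge\eta\omega_k$, we have $\eta K_k\subset K_k^+\subset K_k$. Invariance of $\Nn_i$ gives $\Pi_iF^{\pm1}=\Pi_iF^{\pm1}\Pi_i$. Hence there is a constant $b\ge2a$ with
\begin{equation}\label{eq:lip}
|l_i(k+1)-l_i(k)|\le b\quad\text{for all } i,k .
\end{equation}

For a set $S$ of sensors, put
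\[
v_S(k)=\ln\vol(K_k\cap V_S).
\]
Call a nonempty $S$ \emph{$L$-separated} at step $k$ if
\begin{equation}\label{eq:sep}
\frac ab\min_{i\in S}l_i(k)-\max_{j\notin S}l_j(k)\ge L,
\end{equation}
where an empty maximum is $0$. This implies $l_i(k)\ge L$ for $i\in S$. Steps 2--4 show that, for a large enough $L$,
\begin{equation}\label{eq:drift}
v_S(k)\le v_S(k-W)
\end{equation}
whenever $k\ge W$ and $S$ is $L$-separated at all steps $k-W,\dots,k$.

\emph{Step 2: Most checks reduce the total volume.} For a check of sensor $i$ at step $s$, let $p_s=\alpha_i$ after a silence and $p_s=\beta_i$ after a transmission. Call the check \emph{wide} if $\eta\omega_s\ge2+\sqrt{D_i(s)}$, and \emph{narrow} otherwise.

The density of the marginal $C_iZ$ is at most $n/\omega_s$. Indeed, $P_s$ contains the two cones over any of its sections $\{C_iz=\text{const}\}$ with apexes where $C_iz$ is extreme. At a wide check, (\ref{eq:obs}) enlarges $I_s$ by at most $2\eta\omega_s$ on each side. Lemma~\ref{lem:cut} then gives
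\begin{equation}\label{eq:total}
\vol K_s^+\le(p_s+4n\eta)\vol K_s .
\end{equation}

Suppose that a sensor $i\in S$ has at least $\delta W$ narrow checks in $[k-W,k)$. Let $s$ be one of them and let $z\in K_k$. Then $F^{s-k}z\in K_s$, so by (\ref{eq:lip}) and $D_i\ge\rho$,
\[
|C_iF^{s-k}z|\le\omega_s\le\frac{2+\sqrt{D_i(s)}}{\eta}\le c\sqrt{D_i(k)} .
\]
By Lemma~\ref{lem:span}, these functionals have common kernel $\Nn_i$. Only finitely many such families of functionals are possible, so $\|\Pi_iz\|\le c\sqrt{D_i(k)}$. Thus $D_i(k)\le c$, which contradicts $l_i(k)\ge L$ for large $L$. Each sensor in $S$ therefore has fewer than $\delta W$ narrow checks in the window.

\emph{Step 3: The section inherits the reduction.} Let a sensor in $S$ be checked at a step $s$ at which $S$ is $L$-separated, and write $V=V_S$. We show that, for large $L$,
\begin{equation}\label{eq:inherit}
\frac{\vol(K_s^+\cap V)}{\vol(K_s\cap V)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^n\frac{\vol K_s^+}{\vol K_s}.
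\end{equation}

Write $K_s=K'\cap K''$ and $K_s^+=K'_+\cap K''$. Here $K''$ collects the constraints from sensors outside $S$. The set $K'$ collects $F^sK_0$ and the earlier constraints from sensors in $S$, and $K'_+\subset K'$ also includes the new constraint. Sensors outside $S$ do not see $V$, so $K''+V=K''$.

A check of a sensor $i\in S$ at step $s-j$, $j\ge0$, satisfies
\[
m_{s-j}\ge D_i(s-j)^{a/b}\ge c^{-1}e^{(a/b)l_i(s)-aj},
\]
by $a/b\le1/2$ and (\ref{eq:lip}). Also $as\ge(a/b)l_i(s)-c$ by (\ref{eq:lip}). By the description in Step 1, $K'_+$ thus contains the ball of radius
\[
c^{-1}\exp\Big(\frac ab\min_{i\in S}l_i(s)\Big).
\]
Let $\Omega$ be the orthogonal projection of $K_s$ onto the complement $V^\perp$ in $\X^+$. The maps $\Pi_j$, $j\notin S$, have common kernel $V$. So $\Omega$ lies in the ball of radius $c\exp(\max_{j\notin S}l_j(s))$. By (\ref{eq:sep}), for large $L$,
\[
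\pm o/\eta\in K'_+\quad\text{for all } o\in\Omega .
\]

Fix $o\in\Omega$ and $v\in V$. Both $V$ and $o+V$ lie in $K''$. If $o+v\in K_s$, then
\[
\frac{v}{1+\eta}=\frac{1}{1+\eta}(o+v)+\frac{\eta}{1+\eta}\Big(-\frac o\eta\Big)\in K'\cap V=K_s\cap V .
\]
If $v\in K_s^+\cap V$, then
\[
o+(1-\eta)v=\eta\,\frac o\eta+(1-\eta)v\in K'_+\cap K''=K_s^+ .
\]
Hence
\begin{align*}
K_s&\subset\Omega+(1+\eta)(K_s\cap V),\\
K_s^+&\supset\Omega+(1-\eta)(K_s^+\cap V).
\end{align*}
These sums are orthogonal products. Taking volumes and dividing gives (\ref{eq:inherit}).

\emph{Step 4: Balance over a window.} By (\ref{eq:eta}), (\ref{eq:total}) and (\ref{eq:inherit}), a wide check of a sensor in $S$ multiplies the volume of the section by at most $e^\delta p_s$. No check increases this volume. In particular, a narrow check multiplies it by at most $1\le p_s/\beta$. The map $F$ multiplies it by $\det(F|_{V_S})\le e^{\Delta(h_S+n\mu)}$.

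For sensor $i$, the number $-\ln p_s$ is $r_i$ times the time until its next check. Its first check from step $k-W$ onward comes within time $T_i$. So the product of its $p_s$ over the window is at most $e^{-r_i(W\Delta-T_i)}$. The window contains at most $W$ checks, and at most $N\delta W$ narrow checks of sensors in $S$. Therefore
\begin{align*}
v_S(k)-v_S(k-W)\le{}&W\Delta(h_S+n\mu)-\sum_{i\in S}r_i(W\Delta-T_i)\\
&+\delta W\big(1+N\ln(1/\beta)\big).
\end{align*}
The right side is nonpositive by (\ref{eq:slack}), (\ref{eq:delta}) and (\ref{eq:W}). This proves (\ref{eq:drift}). Fix such an $L$.

\emph{Step 5: Sections and levels.} Drop the index $k$. Let $\bar v=\ln\vol K$, which is $v_S$ for the set of all sensors. We have
\begin{align}
v_S&\le v_{S\setminus\{i\}}+nl_i+c&&(i\in S),\label{eq:up}\\
\bar v&\ge v_S+l_j-c&&(j\notin S).\label{eq:low}
\end{align}

For (\ref{eq:up}), let $V'=V_{S\setminus\{i\}}=V_S\cap\Nn_i$, and let $U$ be its orthogonal complement in $V_S$. Write a point of $K\cap V_S$ as $o+v$ with $o\in U$ and $v\in V'$. The map $\Pi_i$ vanishes on $V'$ and is injective on $U$, so $\|o\|\le R:=cD_i$. A convex combination of $o+v$ and $-\rho o/R\in K$ shows that $\rho v/(\rho+R)\in K$. So $K\cap V_S$ lies in the product of the ball of radius $R$ in $U$ and the set $(1+R/\rho)(K\cap V')$. Taking volumes gives (\ref{eq:up}).

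For (\ref{eq:low}), note that $V_S\subset\Nn_j$. Hence $K$ contains a point at distance at least $D_j/2$ from $V_S$. Form the cone over $K\cap V_S$ with this apex. Then form successive cones with apexes of norm $\rho$ in the remaining orthogonal directions. The resulting subset of $K$ has volume at least $c^{-1}D_j\vol(K\cap V_S)$.

\emph{Step 6: The Lyapunov function.} Put $\gamma=a/(16nb)$ and
\[
\Lambda(k)=\max_S\,(1+\gamma^{|S|})\,v_S(k).
\]
The maximum includes $S=\emptyset$, for which $v_\emptyset=0$. Suppose that $\Lambda=\Lambda(k)>0$. Let $S$ attain the maximum, and put $q=|S|\ge1$. Then
\[
v_S=\frac{\Lambda}{1+\gamma^q},\qquad v_{S\setminus\{i\}}\le\frac{\Lambda}{1+\gamma^{q-1}},\qquad\bar v\le\Lambda .
\]
So $v_S-v_{S\setminus\{i\}}\ge\Lambda\gamma^{q-1}/8$ and $\bar v-v_S\le\Lambda\gamma^q$. By (\ref{eq:up}) and (\ref{eq:low}),
\[
\frac ab\,l_i\ge2\Lambda\gamma^q-c\ \ (i\in S),\qquad l_j\le\Lambda\gamma^q+c\ \ (j\notin S).
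\]
Thus $S$ is $(\Lambda\gamma^N-c)$-separated at step $k$. By (\ref{eq:lip}), the left side of (\ref{eq:sep}) changes by at most $2bW$ over $W$ steps. So there is a constant $\Lambda_0>0$ such that, if $k\ge W$ and $\Lambda(k)\ge\Lambda_0$, then $S$ is $L$-separated at all steps $k-W,\dots,k$. In that case (\ref{eq:drift}) gives
\[
\Lambda(k)\le(1+\gamma^q)\,v_S(k-W)\le\Lambda(k-W).
\]
Hence $\Lambda(k)\le\max\{\Lambda_0,\Lambda(k-W)\}$ for all $k\ge W$. For $k<W$, the inclusion $K_k\subset F^kK_0$ bounds $\Lambda(k)$. So $\Lambda$ is bounded uniformly in $k$, $z_0$ and the readings.

By (\ref{eq:low}) with $S=\emptyset$, all levels are bounded. Since $\bigcap_i\Nn_i=\{0\}$, so is $\diam P_k$. $\hfill\blacksquare$

\end{document}
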